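# Exponential complexity and nonstationary limit points of derivative-free linesearch methods for mixed-integer optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the algorithms DFL, DFL$_{\rm ord}$ and SDFL of Liuzzi, Lucidi and Rinaldi for bound constrained mixed-integer optimization, run without their optional improvement step. On the unit box with three continuous and three binary variables in alternating order, DFL needs $\exp(\Theta(\epsilon^{-2}))$ iterations in the worst case to produce an $\epsilon$-stationary iterate. The worst case is over objectives whose values, gradients and gradient Lipschitz constants are bounded by a fixed, sufficiently large constant. The cause is the geometric reduction of the decrease required from a discrete move. In the same setting, an arbitrary decreasing schedule $\{\sigma_j\}$ for this threshold gives the best possible order, $\epsilon^{-2}$, if and only if $\sigma_j$ lies between constant multiples of $1/j$ and $1/\sqrt j$. We also show that the convergence theorem for DFL does not extend from a subsequence to the whole sequence, and that those for DFL$_{\rm ord}$ and SDFL fail as stated. For each of the last two algorithms there is a smooth problem on which no limit point is stationary.

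**Keywords** Derivative-free optimization · Mixed-integer nonlinear programming · Worst-case complexity · Lower bounds · Counterexamples

## 1 Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in X\cap\mathcal Z, \tag{1}$$

where $X=\{x\in\mathbb R^n: l\le x\le u\}$ is a compact box, $\mathcal Z=\{x\in\mathbb R^n: x_i\in\mathbb Z,\ i\in I_z\}$, and the bounds on the integer variables are integers. The function $f$ is continuously differentiable in the remaining variables, but only its values are available.

In [12] three linesearch algorithms are proposed for Problem (1). For DFL, the limit points of a certain subsequence are proved to be stationary [12, Theorem 10]. For DFL$_{\rm ord}$, stationarity is asserted for all limit points [12, Theorem 13]. For SDFL, which explores promising neighbors in the spirit of [4], strong stationarity is asserted along a subsequence [12, Proposition 16]. The approach is extended to nonlinear constraints in [13], to nonsmooth functions in [9], and to problems with available gradients in [11].

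Without integer variables, $O(\epsilon^{-2})$ iteration bounds are known for direct search [16] and for linesearch methods [7], also under bound constraints [6]. In [10] oracle lower bounds are given for the global solution of convex mixed-integer problems as the dimension grows. We know of no earlier complexity bound for the algorithms of [12].

In this paper we determine how far the three results of [12] can be taken. We run the algorithms without their optional improvement step and with a common initial step for the continuous variables. The parameters are otherwise arbitrary, and our examples depend on them.

- On a fixed box with three continuous and three binary variables in alternating order, and for a fixed, sufficiently large $C^{1,1}$ bound on $f$, DFL needs $\exp(\Theta(\epsilon^{-2}))$ iterations in the worst case. In this setting we also characterize the threshold schedules that restore the order $\epsilon^{-2}$ (Theorem 11).
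- With at most two continuous variables the bound drops to $\exp(o(\epsilon^{-2}))$ (Proposition 6).
- DFL can have nonstationary limit points (Theorem 12).
- DFL$_{\rm ord}$ can have only nonstationary limit points (Theorem 14).
- SDFL can miss strong stationarity on a strictly convex quadratic, and can converge to a nonstationary point of a cubic (Theorem 15).

The lower bound builds on three classical ideas. Interpolating a prescribed run is the technique of [8]. Our continuous variables follow a lattice version of Whitney's arc of critical points [17], which we obtain from a curve of Assouad [1]. Our binary variables cycle through six vertices of a cube, as the iterates do in Powell's example for coordinate descent [14]. Examples that delimit the convergence theory of continuous direct search can be found in [2, 3].

Section 2 fixes the notation and recalls the algorithms. Section 3 contains the complexity analysis and Sect. 4 the examples on limit points. Conclusions are in Sect. 5.

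## 2 Definitions and notations

Let $I_c$ be the set of indices of the continuous variables. We write $x_c$ and $x_z$ for the two parts of $x$, and $\nabla_c f$ for the gradient in $x_c$. The norm is Euclidean, $\mathbf 1=(1,1,1)$, and inequalities between vectors are componentwise. Set

$$\mathcal N_z(x)=\{x\pm e_i: i\in I_z\},\qquad \chi(x)=\max_{y\in X}\nabla_c f(x)^T(x-y)_c .$$

**Definition 1** A point $x\in X\cap\mathcal Z$ is *$\epsilon$-stationary* if $\chi(x)\le\epsilon$ and $f(x)\le f(\bar x)+\epsilon$ for all $\bar x\in\mathcal N_z(x)\cap X$. It is *stationary* if this holds with $\epsilon=0$. It is *strong stationary* if it is stationary and so is every $\bar x\in \mathcal N_z(x)\cap X$ with $f(\bar x)=f(x)$.

The last two notions are those of [12]. For a function $F$ of the continuous variables, let $\|F\|_{1,1}$ be the largest of $\sup|F|$, $\sup\|\nabla F\|$ and the Lipschitz constant of $\nabla F$, all taken on the box. The class $\mathcal F_\Lambda$ consists of the objectives that have norm at most $\Lambda$ for each feasible value of $x_z$.

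We now recall the algorithms. Their parameters are $\theta,\delta\in(0,1)$ and $\gamma,\xi_0,\nu,\alpha_0>0$. Each coordinate has a tentative step $\tilde\alpha^i_k$, initially $\alpha_0$ for $i\in I_c$ and $1$ for $i\in I_z$.

**Continuous search.** At the current point $y$, a step $\alpha>0$ along $d=\pm e_i$ is *acceptable* if $f(y+\alpha d)\le f(y)-\gamma\alpha^2$. The two directions are tried in turn with $\alpha=\min\{\tilde\alpha^i_k,\bar\alpha_d\}$, where $\bar\alpha_d$ is the distance to the bound. Their order will not matter. If neither gives an acceptable step, the search *fails*, $\alpha_k^i=0$ and $\tilde\alpha^i_{k+1}=\theta\tilde\alpha^i_k$. Otherwise the first acceptable step is replaced by $\min\{\alpha/\delta,\bar\alpha_d\}$ for as long as this is larger and acceptable. The final step $\alpha^i_k$ is taken, and $\tilde\alpha^i_{k+1}=\alpha_k^i$.

**Discrete search.** The procedure is the same, with a threshold $\xi$ in place of $\gamma\alpha^2$ and $2\alpha$ in place of $\alpha/\delta$. After a failure, $\tilde\alpha^i_{k+1}=\max\{1,\lfloor\tilde\alpha^i_k/2\rfloor\}$. Thus a binary variable is flipped exactly when the flip lowers $f$ by at least $\xi$.

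The pseudocode of [12] tests an expanded step before truncating it. We truncate first, as in [6], so that only feasible points are evaluated. No expansion crosses a bound in our examples, so they are valid under both conventions.

**Algorithm DFL.** Iteration $k$ starts from $x_k$ and searches the coordinates $1,\dots,n$ in order, each from the point $y_k^i$ left by the preceding search. The final point is $x_{k+1}$. In [12] this point may optionally be replaced by any feasible point that is no worse. We do not use this option in any of the three algorithms.

Let $H$ be the set of iterations $k$ with $(x_{k+1})_z=(x_k)_z$ and $\tilde\alpha_k^i=1$ for all $i\in I_z$. The threshold at iteration $k$ is

$$\xi_k=\sigma_j,\qquad j=|H\cap\{0,\dots,k-1\}| .$$

The *original schedule* is $\sigma_j=\theta^j\xi_0$. More generally, a *schedule* is a positive nonincreasing sequence tending to zero, and we put $J(\epsilon)=\min\{j:\sigma_j\le\epsilon\}$. The other two algorithms are recalled in Sect. 4.

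**Definition 2** The *complexity* $T(\epsilon)$ of DFL is the supremum, over $f\in\mathcal F_\Lambda$ and $x_0\in X\cap\mathcal Z$, of the first index $k$ for which $x_k$ is $\epsilon$-stationary.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $X,\Lambda,\theta,\delta,\gamma,\alpha_0$, but not on $\epsilon$, $f$ or the schedule. In Sects. 3.2 and 3.3 they do not depend on $\Lambda$ either. We shall use the following known results.

**Proposition 3**

(i) [1, Sect. 4] *There are $\kappa\geq1$ and $\Gamma:[0,1]\to\mathbb R^3$ such that $\kappa^{-1}|\tau-\tau'|\le\|\Gamma(\tau)-\Gamma(\tau')\|^2\le\kappa|\tau-\tau'|$ for all $\tau,\tau'$.*

(ii) [15, Chap. VI, Sect. 2] *Let $E\subset[0,1]^3$ be nonempty and compact. Let $v:E\to\mathbb R$ and $G:E\to\mathbb R^3$ be bounded by $\beta$ and satisfy, for $p,q\in E$,*

$$\|G(p)-G(q)\|\le\beta\|p-q\|,\qquad |v(p)-v(q)-G(q)^T(p-q)|\le\beta\|p-q\|^2 .$$

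*Then some $F$ with $\|F\|_{1,1}\le C\beta$ has $F=v$ and $\nabla F=G$ on $E$. Moreover, a multiple $\varrho$ of the squared regularized distance to $E$ satisfies $\|\varrho\|_{1,1}\le C$ and ${\rm dist}(\cdot,E)^2\le\varrho\le C\,{\rm dist}(\cdot,E)^2$. Here $C$ is an absolute constant.*

(iii) [5] *The critical values of a $C^{1,1}$ function of at most two variables form a null set.*

## 3 Worst-case complexity of the distributed scheme

### 3.1 An upper bound

Let $b_k=\max_{i\in I_c}\max\{\tilde\alpha^i_k,\alpha^i_k\}$. The estimates in the first lemma are of the kind used in [6, 7].

**Lemma 4** *Let DFL be applied to $f\in\mathcal F_\Lambda$.*

(i) *For $k'<k''$ we have $\sum_{k=k'}^{k''-1}b_k^2\le C\,(b_{k'}^2+f(x_{k'})-f(x_{k''}))$. In particular, $\sum_kb_k^2\le C$.*

(ii) *There is a constant $C_1$ such that, for $k\in H$ and $\bar x\in\mathcal N_z(x_k)\cap X$,*

$$\chi(x_k)\le C_1b_k,\qquad f(x_k)\le f(\bar x)+\xi_k+C_1b_k .$$

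*Proof* For $i\in I_c$ we have $(\tilde\alpha^i_{k+1})^2\le\theta^2(\tilde\alpha^i_k)^2+(\alpha^i_k)^2$, and the step $\alpha_k^i$ lowers $f$ by at least $\gamma(\alpha^i_k)^2$. Summing over $k$ and $i$ gives (i).

For $k\in H$ all Discrete searches fail, so $\|y^i_k-x_k\|\le\sqrt n\,b_k$. Let $i\in I_c$, and let $d=\pm e_i$ satisfy $\bar\alpha_d>0$. One of the following occurs:

- a step of length at most $b_k/\delta$ along $d$ is rejected;
- a step of length at most $b_k$ along $-d$ is accepted;
- the step $\bar\alpha_d$ along $d$ is accepted.

In the first two cases Taylor's formula gives $-\nabla_cf(y^i_k)^Td_c\le Cb_k$. In the third, $\bar\alpha_d\le b_k$. In all cases $-\bar\alpha_d\nabla_cf(x_k)^Td_c\le Cb_k$, and summing over the coordinates bounds $\chi(x_k)$.

For $i\in I_z$, every feasible unit step satisfies $f(y^i_k\pm e_i)>f(y^i_k)-\xi_k$. Replacing $y_k^i$ by $x_k$ changes each side by at most $\Lambda\sqrt n\,b_k$. □

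Let $N(\epsilon)$ be the largest possible number of indices $k\in H$ with $C_1b_k>\epsilon/2$. By Lemma 4(i), $N(\epsilon)\le C\epsilon^{-2}$.

**Proposition 5** *For every box and every schedule,*

$$T(\epsilon)\le M+C/\sigma_M,\qquad M=J(\epsilon/2)+N(\epsilon). \tag{2}$$

*Proof* Number the iterations in $H$ from $0$. By Lemma 4(ii), one of those numbered $J(\epsilon/2),\dots,M$ starts at an $\epsilon$-stationary point. Until the one numbered $M$, the threshold is at least $\sigma_M$, so at most $2\Lambda/\sigma_M$ iterations contain a successful Discrete search.

Every other iteration outside $H$ halves the integer tentative steps that exceed $1$. Such iterations come in runs of length at most $\max_{i\in I_z}\log_2(u_i-l_i)$, and each run follows an iteration with a successful Discrete search. □

**Proposition 6** *If $|I_c|\le2$, then $N(\epsilon)=o(\epsilon^{-2})$. Hence $T(\epsilon)\le\exp(o(\epsilon^{-2}))$ for the original schedule.*

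*Proof* Take $\epsilon_r\to0$ and runs on functions $f_r\in\mathcal F_\Lambda$ that attain $N(\epsilon_r)$. Passing to a subsequence, we may assume that $f_r\to f$ in $C^1$ for each value of $x_z$.

A point where $\chi=0$ for $f$ is a critical point of $f(\cdot,x_z)$ on the relative interior of a face of the box. By Proposition 3(iii), the values of $f$ at such points form a compact null set. Cover this set by finitely many open intervals of total length at most $\eta$, and fix $Q>0$.

At most $C(Q\epsilon_r)^{-2}$ iterations have $b_k>Q\epsilon_r$. For large $r$, Lemma 4(ii) and compactness show that every other iteration counted by $N(\epsilon_r)$ has $f_r(x_k)$ in one of the intervals. Apply Lemma 4(i) between the first and the last such iteration for an interval of length $\eta'$. It shows that this interval accounts for at most $1+CQ^2+C\eta'\epsilon_r^{-2}$ of them.

Thus $\limsup_r\epsilon_r^2N(\epsilon_r)\le C(Q^{-2}+\eta)$, where $Q$ and $\eta$ are arbitrary. The last assertion follows from (2). □

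### 3.2 Prescribing the run of the continuous variables

Steps of length $h$ must lower $f$ by at least $\gamma h^2$. We want of the order of $h^{-2}$ such steps inside a fixed cube, with a bounded Lipschitz constant for the gradient. Points of the run that are close in space must then be close in time.

A *word* is a sequence $s_1,\dots,s_L$ of *letters* in $\{\pm1\}^3$. Its *staircase* $q_0=0,q_1,\dots,q_{3L}$ makes the three steps $(s_k)_1e_1$, $(s_k)_2e_2$, $(s_k)_3e_3$ for each letter in turn.

**Definition 7** A word is *admissible with constant $A\ge1$* if:

(a) $s_1=s_L=\mathbf 1$, $q_j\ge q_3$ for $j\ge3$, and $q_j\le q_{3L-3}$ for $j\le3L-3$;

(b) $j-i\le A\|q_j-q_i\|^2$ for $i<j$;

(c) whenever $j>i$, $\|q_j-q_i\|\le1/\delta$, and $q_j$ lies on the line through $q_i$ and $q_{i+1}$, we have $j=i+1$.

Condition (a) implies $q_0\le q_j\le q_{3L}$ for all $j$. The *constant* words $(\mathbf 1,\dots,\mathbf 1)$ are admissible with $A=1$.

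**Lemma 8** *There are constants $A$, $c$ and $R_0$ such that, for every $R\ge R_0$, some word of length $L\ge cR^2$ is admissible with constant $A$ and has $q_{3L}\le R\mathbf 1$.*

*Proof* The construction has three stages. It depends on an integer $r\ge7$, and the constants do not.

*Stage 1: a lattice path satisfying (b).* After a similarity, the curve of Proposition 3(i) has $\Gamma(0)=0$ and $\Gamma(1)=e_1$. For an interval $I$, let $S(I)$ be the set of $q\in\mathbb Z^3$ with $\|q-r\Gamma(\tau)\|_\infty\le1$ for some $\tau\in I$. This set is connected in the lattice graph. Cutting $I$ into pieces of length at most $r^{-2}$ shows that it has at most $C(1+r^2|I|)$ points.

Assign one such parameter $\tau$ to each point of $S=S([0,1])$. Distinct points $q,q'$ with parameters $\tau,\tau'$ satisfy

$$r^2|\tau-\tau'|\le\kappa(\|q-q'\|+2\sqrt3)^2\le C\|q-q'\|^2. \tag{3}$$

They can therefore be joined in $S$ by at most $C\|q-q'\|^2$ edges. Hence a shortest path in $S$ from $0$ to $re_1$ satisfies the inequality in (b).

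Keep the part of this path between a vertex with smallest first coordinate and one with largest first coordinate, oriented from the former to the latter. Its ends are at least $r$ apart, so their parameters differ by at least $1/(4\kappa)$. By (3) it has at least $cr^2$ edges. Its diameter is at most $Cr$.

Add $\rho$ steps $+e_1$ before the start and $\rho$ such steps after the end, where $\rho$ will be chosen below. Forward displacements within two different parts of the resulting path have nonnegative inner product. The inequality in (b) therefore persists with a constant independent of $\rho$. In particular, the path is self-avoiding.

*Stage 2: adjusting the turns.* Dilate the path by $5$ and subdivide it into unit edges. Suppose it turns at $q$ from a direction $d$ to a direction $d'$ of the same sign, that is, both lie in $\{e_1,e_2,e_3\}$ or both in $\{-e_1,-e_2,-e_3\}$. Let $d''$ be the third direction of that sign. Replace the step from $q$ to $q+d'$ by the steps

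$$d,\quad d,\quad -d'',\quad d',\quad -d,\quad d'',\quad -d .$$

The new vertices are distinct and lie in the cube $\|\cdot-q\|_\infty\le2$, strictly on the side of $q$ to which $d$ points. The dilated path has no vertex there, and the cubes of different turns are disjoint. So the path remains self-avoiding. Any two consecutive steps are now either equal, or along different axes and of opposite signs.

*Stage 3: the word.* Let $V$ be the invertible matrix with columns $(1,1,1)$, $(1,-1,-1)$ and $(-1,1,-1)$. By Stage 2, the images under $V$ of two consecutive steps agree in at least two coordinates. Replace each step $d$ by $B$ copies of the letter $Vd$, where $B$ is a fixed integer with $B/\|V^{-1}\|>4+1/\delta$.

Up to a common translation, the part of the staircase generated by an edge stays within distance $2$ of the image of that edge under $BV$. Parts generated by distinct nonconsecutive edges are thus more than $1/\delta$ apart.

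Let $i<j$ be as in (c). The steps between $q_i$ and $q_j$ come from one edge or from two consecutive edges, so two coordinates are monotone along them. One of these two is not the coordinate changed by the step from $q_i$ to $q_{i+1}$. It has the same value at $q_i$ and $q_j$, so it does not change in between. Any three consecutive steps change all coordinates, whence $j\le i+2$. Since $q_{i+2}$ is off the line, (c) holds. In particular, the points $q_j$ are distinct.

Stages 2 and 3 replace each edge of Stage 1 by a bounded number of steps, which stay within a bounded distance of its image under $5BV$. Hence $j-i\le C(1+\|q_j-q_i\|^2)$. This gives (b), because $\|q_j-q_i\|\ge1$.

Finally, the word begins and ends with at least $\rho-1$ letters $\mathbf 1$. The part of the staircase between the initial and the final run of these letters has diameter at most $C_2r$, with $C_2$ independent of $\rho$. Taking $\rho=\lceil C_2r\rceil+2$ gives (a) and $q_{3L}\le C_3r\mathbf 1$. It remains to choose $r=\lfloor R/C_3\rfloor$. □

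For the rest of this section,

$$X=[0,1]^6,\qquad x=(t_1,z_1,t_2,z_2,t_3,z_3),\qquad t\in[0,1]^3,\quad z\in\{0,1\}^3, \tag{4}$$

and we write $f(t,z)$. Let $k_0\ge1$ be the least integer such that $h_0=\theta^{k_0}\alpha_0\le\theta\delta(1-\theta)/40$, and put $h_m=\theta^mh_0$.

A *route* is a sequence of words $W_0,W_1,\dots$ of the following kind. For at most two values of $m$, the word $W_m$ is *long*, meaning that it is given by Lemma 8 with $R=1/(16h_m)\ge R_0$. The others are constant words of length at most $5$.

Scale the staircase of $W_m$ by $h_m$, and join these *pieces* end to end, starting at $p_0=\frac12\mathbf 1$. The resulting points $p_0,p_1,\dots$ lie in $[\frac12,\frac34]^3$ and converge to a point $p_\infty$. The lengths $a_j=\|p_{j+1}-p_j\|$ are nonincreasing, and we set $a_\infty=0$.

A *pause* is an iteration in which all three Continuous searches fail. We say that DFL *follows the route* if it starts with $k_0$ pauses at $p_0$ and then, for $m=0,1,\dots$, does two things:

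- it traverses the piece of $W_m$ at one letter per iteration, without expanding any step;
- it makes one pause.

The continuous tentative steps equal $h_m$ during $W_m$ and at the start of the following pause.

The trial points that must be rejected for this to happen are called *probes*. For a step $d=p_{i+1}-p_i$, the probes of $p_i$ are $p_i-d$ and $p_i+d/\delta$. For a pause at $p_i$ with tentative step $h$, they are $p_i\pm\min\{h,\frac12\}e_l$, $l=1,2,3$. All probes lie in $[0,1]^3$.

**Lemma 9** *There is a constant $\Lambda_0$ with the following property. For every route and all numbers $0\le g_j\le\gamma a_j^2$, some function $F$ with $\|F\|_{1,1}\le\Lambda_0$ satisfies*

$$F(p_j)=g_j-2\gamma\sum_{l<j}a_l^2,\qquad\nabla F(p_j)=a_je_1, \tag{5}$$

*and $F(w)\ge F(p_i)$ for every probe $w$ of $p_i$. For this function every step of the route is acceptable and every probe is rejected.*

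*Proof* We first establish two geometric estimates. The first is

$$\sum_{i\le l<j}a_l^2\le A\|p_j-p_i\|^2,\qquad i<j\le\infty. \tag{6}$$

Within one piece this is (b). Otherwise, split $p_j-p_i$ at the ends of the pieces. By (a) the summands are nonnegative vectors, so the sum of their squared norms is at most $\|p_j-p_i\|^2$. Applying (b) to each summand gives (6).

The second estimate is that every probe $w$ of $p_i$ satisfies

$$a_i\le\|w-p_i\|\le C\|w-p_j\|,\qquad i\le j\le\infty. \tag{7}$$

The left inequality is immediate. For the right one, let $q$ be the end of the current piece, with $q=p_i$ in the case of a pause. Let $h'$ be the scale of the piece that starts at $q$. Then $p_i\le q$ and $h'\le\|w-p_i\|\le Ch'$, so it suffices to show $\|w-p_j\|\ge ch'$ for $j>i$. There are three cases.

- Suppose $p_j$ comes no later than $q$. Then $w$ is the probe of a step, and $w\ne p_j$ by (c). The coordinates of $(w-p_j)\theta/h'$ lie in the discrete set $\mathbb Z+\{0,\pm1/\delta\}$, and the bound follows.
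- Suppose $p_j$ comes after $q+h'e_1$. By (a), it exceeds $q$ by at least $h'$ in each of the first two coordinates. Since $w$ differs from $p_i\le q$ in only one coordinate, $\|w-p_j\|\ge h'$.
- Suppose $p_j=q+h'e_1$. The first coordinate gives the bound unless $w-p_i$ is parallel to $e_1$. For a step parallel to $e_1$, (a) gives $p_i\le q-(h'/\theta)\mathbf 1$, and the second coordinate gives the bound. For a pause, $\|w-q\|\ge h'/\theta$, so $\|w-p_j\|\ge(1/\theta-1)h'$.

In both (6) and (7), the case $j=\infty$ follows by continuity.

Let $v_j$ be the value prescribed in (5), and let $v_\infty=\lim v_j$. We have

$$\gamma a_j^2\le v_j-v_{j+1}\le3\gamma a_j^2. \tag{8}$$

By (6), for $i<j$,

$$0\le v_i-v_j\le3\gamma A\|p_i-p_j\|^2,\qquad a_j\le a_i\le\sqrt A\,\|p_i-p_j\|. \tag{9}$$

So Proposition 3(ii) applies to $E=\{p_j:j\le\infty\}$ and gives a function $F_1$ that satisfies (5) and has $\|F_1\|_{1,1}\le C_4$. Put $F=F_1+(Q+C_4/2)\varrho$, with $Q>0$ to be chosen. This function also satisfies (5).

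Let $w$ be a probe of $p_i$, let $p_j$ be a point of $E$ nearest to $w$, and let $r=\|w-p_j\|$. Then

$$F(w)\ge v_j-a_jr+Qr^2 .$$

If $j<i$, the right side is at least $v_j-a_j^2/(4Q)$. By (8) this is at least $v_i$ when $Q\ge1/(4\gamma)$. If $j\ge i$, then (7) gives $a_j\le Cr$ and $\|p_i-p_j\|\le Cr$. By (9) the right side is then at least $v_i+(Q-C)r^2$. A large constant $Q$ therefore works for all probes. The steps of the route are acceptable by (8). □

### 3.3 A matching lower bound

If all Discrete searches succeed, the binary variables run through the hexagon

$$000\to100\to110\to111\to011\to001\to000 .$$

We denote its vertices by $\zeta_0,\dots,\zeta_5$, with indices modulo $6$. The two remaining vertices, $010$ and $101$, are the *poles*. Every vertex of the hexagon is adjacent to a pole, yet no pole is evaluated while the cycle lasts.

The hard run has two phases. In the first, slow progress of the continuous variables drives the threshold down. In the second, tiny gains keep the cycle going and hide a large gain at the poles.

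**Proposition 10** *Consider the box (4) and let $\Lambda\ge\Lambda_0+3$. There are constants $c,\epsilon_0>0$ such that, for every schedule and every $\epsilon\le\epsilon_0$,*

$$T(\epsilon)\ge c\Big(\epsilon^{-2}+J(2\epsilon)+\frac1{\sigma_{\lfloor c\epsilon^{-2}\rfloor}}\Big). \tag{10}$$

*Proof* For $f=-2\epsilon z_1$ and initial integer part $000$, the point $x_0$ is not $\epsilon$-stationary, and it does not move until the threshold is at most $2\epsilon$. So $T(\epsilon)\ge J(2\epsilon)$. We now construct an instance for the other two terms.

*The route.* Let $m_1$ be the largest $m$ with $h_{m+1}>2\epsilon$. Then $h_{m_1}\le2\epsilon/\theta^2$, so for small $\epsilon$ we may take $W_{m_1}$ long. Words not declared long will consist of one letter. *Phase 1* comprises all iterations up to and including the pause after $W_{m_1}$. Let $K$ be their number and $p^*$ the point reached. By Lemma 8, $K\ge c\epsilon^{-2}$. Put $\xi^*=\sigma_K$.

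If $5\xi^*>\gamma h_{m_1+2}^2$, then $\xi^*\ge c\epsilon^2$, so $K\ge c/\xi^*$. In this case Phase 2 is empty.

Otherwise, let $m_2>m_1$ be the largest $m$ with $5\xi^*\le\gamma h_{m+1}^2$, and take $W_{m_2}$ long. Since $h_{m_2}^2\le C\xi^*$, this word has at least $c/\xi^*$ letters. *Phase 2* runs from iteration $K$ to the last letter of $W_{m_2}$.

In both cases the two phases together last at least $c(\epsilon^{-2}+1/\xi^*)$ iterations.

*The function.* The intended run starts at $(p_0,000)$ and follows the route. All its Discrete searches fail in Phase 1 and succeed in Phase 2.

Consider a point $p_j$ reached by a step of Phase 2, and let $\zeta_r$ be the intended integer part on arrival. The variables alternate, and Phase 2 has no two consecutive pauses. So at most four Discrete searches are made at $p_j$. Set

$$g_j(\zeta_{r+i})=(5-i)\xi^*,\qquad i=0,\dots,5 .$$

These numbers are at most $\gamma a_j^2$, because $a_j\ge h_{m_2+1}$. For all other $j$, set $g_j(\zeta)=0$.

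For each vertex $\zeta$ of the hexagon, let $f(\cdot,\zeta)$ be the function given by Lemma 9 for the numbers $g_j(\zeta)$. Let $\bar F$ be the one given for $g_j\equiv0$. At both poles put

$$f(t,z)=\bar F(t)-\mathbf 1^T(t-p^*).$$

Then $f\in\mathcal F_\Lambda$. It can be extended to nonbinary $z$ by multilinear interpolation.

*The run.* We check, by induction on the searches, that DFL makes the intended run. As long as $z$ is on the hexagon, the Continuous searches follow the route by Lemma 9.

In Phase 1 the current point is $(p_j,000)$ with $p_j\le p^*$. The neighbors $100$ and $001$ have the same value, and the value at $010$ is no smaller. All Discrete searches fail, so all $K$ iterations belong to $H$ and the threshold becomes $\xi^*$.

Phase 2 begins with a continuous step away from $p^*$. From then on each flip lowers $f$ by exactly $\xi^*$ and is accepted, so the threshold stays at $\xi^*$.

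*No iterate is $\epsilon$-stationary.* At the points up to and including $p^*$, (5) gives $\chi\ge a_j/2\ge h_{m_1+1}/2>\epsilon$. At each later point of Phase 2, the adjacent pole is better by at least $\mathbf 1^T(p_j-p^*)\ge h_{m_1+1}>\epsilon$.

Since $\xi^*\le\sigma_{\lfloor c\epsilon^{-2}\rfloor}$, (10) follows after decreasing $c$. □

**Theorem 11** *Consider DFL on the box (4) and the class $\mathcal F_\Lambda$, with $\Lambda\ge\Lambda_0+3$. As $\epsilon\to0$, the following hold.*

(i) *For the original schedule, $T(\epsilon)=\exp(\Theta(\epsilon^{-2}))$.*

(ii) *For $\sigma_j=\xi_0(j+1)^{-p}$ with $p>0$, $T(\epsilon)=\Theta(\epsilon^{-\max\{2,\,2p,\,1/p\}})$.*

(iii) *Every schedule has $T(\epsilon)=\Omega(\epsilon^{-2})$. A schedule has $T(\epsilon)=O(\epsilon^{-2})$ if and only if there are $c',C'>0$ such that*

$$c'/j\le\sigma_j\le C'/\sqrt j\qquad\text{for all }j\ge1. \tag{11}$$

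*Proof* Points (i) and (ii) follow from (2) and (10), since $J(\epsilon)$ is of order $\log(1/\epsilon)$ and $\epsilon^{-1/p}$, respectively. The first assertion of (iii) is contained in (10).

If (11) holds, then $M=O(\epsilon^{-2})$ and $1/\sigma_M=O(M+1)$ in (2). Conversely, let $T(\epsilon)=O(\epsilon^{-2})$. Choosing $\epsilon$ with $c\epsilon^{-2}=j$ in (10) gives $1/\sigma_j=O(j)$. By (10) we also have $J(2\epsilon)\le D\epsilon^{-2}$ for some $D$ and all small $\epsilon$. Choosing $\epsilon=\sqrt{D/j}$ gives $\sigma_j\le2\sqrt{D/j}$ for large $j$. □

Every iteration evaluates $f$, so the lower bounds also hold for function evaluations. In the two-phase instance no rejected trial point is better than the current point, so keeping the best point evaluated so far does not help.

The exponential growth needs both kinds of variables. If $I_z=\emptyset$, Lemma 4 gives $T(\epsilon)=O(\epsilon^{-2})$. If $I_c=\emptyset$, the number of successful searches is bounded by $|X\cap\mathcal Z|$, and the original schedule gives $T(\epsilon)=O(\log(1/\epsilon))$.

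## 4 Limit points of the three algorithms

In this section the schedule is the original one. The parameters are arbitrary and are fixed before the examples are chosen.

### 4.1 The distributed scheme

By [12, Theorem 10], the limit points of $\{x_k\}_{k\in H}$ are stationary. The restriction to $H$ cannot be removed.

**Theorem 12** *On the box (4) there are $f\in\mathcal F_{\Lambda_0+1}$ and a starting point for which DFL has a nonstationary limit point.*

*Proof* Let every $W_m$ be the constant word of length $5$, and choose $m_0$ so that $\theta^{4m}\xi_0\le\gamma h_m^2$ for $m\ge m_0$. The intended run starts at $(p_0,000)$ and follows the route. Its Discrete searches succeed exactly in the first two iterations of each $W_m$ with $m\ge m_0$. These two iterations go once around the hexagon.

At least $4m$ iterations of $H$ precede $W_m$. So the threshold $\xi^{(m)}$ of the intended run at the start of $W_m$ is at most $\gamma h_m^2$.

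At each of the six points $p_j$ reached in the two iterations, put $g_j(\zeta)=\xi^{(m)}$ for the vertex $\zeta$ of arrival. Let all other $g_j(\zeta)$ be zero. Define $f$ on the hexagon by Lemma 9, and set $f(\cdot,010)=\bar F+1$ and $f(\cdot,101)=\bar F-1$, where $\bar F$ again corresponds to $g_j\equiv0$.

Each intended flip gains exactly the threshold. Every other Discrete search starts from $000$ and finds a value that is no smaller. So the run is the intended one.

The iterates produced by the first letters of the words $W_m$ converge to $(p_\infty,111)$. The neighbor $(p_\infty,101)$ of this point is better by $1$. □

### 4.2 The partially distributed scheme

The remaining examples rest on a simple observation.

**Lemma 13** *Let $0<\lambda\le\delta$ and $\mu=\gamma\lambda/(2-\lambda)$. Apply the Continuous search to $\mu t^2$ at a point $t>0$ of an interval that contains $0$. The search succeeds if and only if its tentative step is at most $\lambda t$. In that case it moves toward $0$ by a step in $(\delta\lambda t,\lambda t]$.*

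*Proof* No step away from $0$ is acceptable. For $\alpha>0$, the inequality $\mu(t-\alpha)^2\le\mu t^2-\gamma\alpha^2$ is equivalent to $\alpha\le\lambda t$. An expanded step has length at most $\lambda t/\delta\le t$, so it is not truncated. □

Algorithm DFL$_{\rm ord}$ first searches the continuous coordinates as DFL does. It then performs all Discrete searches from the resulting point, with threshold $0$, and keeps the best outcome.

**Theorem 14** *There are a $C^\infty$ problem with one continuous and one integer variable, and a starting point, for which no limit point of DFL$_{\rm ord}$ is stationary. This remains true if the Discrete search requires strict decrease.*

*Proof* Take $\lambda<\min\{\delta,1-\theta\}$, the corresponding $\mu$, and $t_0>\alpha_0/\lambda$. Apply the Continuous search repeatedly to $\mu t^2$ on $[-2t_0,2t_0]$, starting at $t_0$.

The first search succeeds. After a successful step $\alpha$ from $t$ we have $\theta\alpha<\lambda(1-\lambda)t\le\lambda(t-\alpha)$, so two consecutive searches never both fail. By Lemma 13, the distinct points $\tau_0>\tau_1>\cdots$ of the run tend to $0$.

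All trial steps belong to the countable set $\{\alpha_0\theta^i\delta^{-j}\}$. By excluding countably many values of $t_0$, we may therefore assume that no acceptance test holds with equality.

Choose disjoint compact intervals in $(0,\infty)$ around the points $\tau_j$. The points compared in the tests tend to $0$, so each interval is involved in only finitely many tests. In the $j$th interval, place a smooth bump $\varphi_j$ that has sign $(-1)^j$ at $\tau_j$. Make it so small that its $C^j$ norm is at most $2^{-j}$ and that $4\max|\varphi_j|$ is less than half the margin of each of those tests.

Then $\varphi=\sum_j\varphi_j$ is $C^\infty$ and $\varphi(0)=0$. Moreover, every test has the same outcome for $\mu t^2+z\varphi(t)$ as for $\mu t^2$, whenever $0\le z\le4$. Define

$$f(t,z)=\mu t^2+z\varphi(t)-(\tau_1-t)\sin^2(\pi z/2),\qquad z\in\{0,\dots,4\},$$

and start from $(t_0,0)$. The first iteration moves $t$ to $\tau_1$, where $f$ is strictly decreasing in $z$. The discrete steps $1,2,4$ are accepted, so $z=4$.

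We claim that after every iteration $z$ is the better of $0$ and $4$, and that its tentative step is $4$ if $t$ has just moved and $2$ otherwise. This holds after the first iteration. For a later one there are two cases.

- If $t$ moves, then $\varphi(t)$ changes sign. Both $2$ and the opposite endpoint become strictly better than the current $z$, so the Discrete search ends with the step $4$.
- If $t$ does not move, then it moved in the previous iteration. The step $4$ is tried and fails, and the tentative step becomes $2$.

This proves the claim, and no comparison is a tie. The limit points are $(0,0)$ and $(0,4)$, where $f=0$. Their neighbors $(0,1)$ and $(0,3)$ have value $-\tau_1<0$. □

Thus [12, Proposition 12 and Theorem 13] fail as stated. Inequality (24) of [12] treats the outcome of the Discrete search as a unit step, but in our example no unit step is tried after the first iteration.

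### 4.3 The scheme with a Grid search

Algorithm SDFL modifies DFL as follows. Suppose the first trial point $\hat y$ along an integer direction from $y$ satisfies $f(y)-\xi_k<f(\hat y)\le f(y)+\nu$. Then a *Grid search* is started, that is, a sweep of Continuous and Discrete searches over the coordinates $1,\dots,n$, beginning at $\hat y$.

The sweep is *interrupted* as soon as it moves to a point $w$ with $f(w)\le f(y)-\xi_k$. In that case the outer iteration ends at once, with $x_{k+1}=w$. If no such point appears, the sweep is discarded. The set $H$ and the thresholds are defined as in Sect. 2.

The Grid search does not update the tentative steps, and skipped coordinates keep theirs. For a coordinate already searched in the outer iteration, the sweep might use either the old or the updated tentative step. Our proof covers both readings.

**Theorem 15** *There are two instances of Problem (1), with starting points, on which every iteration of SDFL belongs to $H$, the sequence $\{x_k\}$ converges, and, respectively:*

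(i) *$f$ is a strictly convex quadratic in two variables and the limit is not strong stationary;*

(ii) *$f$ is a cubic polynomial in three variables and the limit is not stationary.*

*Proof* Point (i). Take $\lambda\le\min\{\delta,1-\theta\}$ and the corresponding $\mu$. Let $x=(z,t)\in\{0,1\}\times[-2,2]$, $x_0=(0,1)$ and

$$f(z,t)=\mu t^2+\xi_0zt+(\xi_0^2/\mu)\,z(z-1).$$

The Hessian has positive diagonal and determinant $3\xi_0^2$, so $f$ is strictly convex.

Suppose that $x_k=(0,t_k)$, $t_k\ge\theta^k$ and $\xi_k=\theta^k\xi_0$. The neighbor $(1,t_k)$ is worse by $\xi_0t_k\ge\xi_k$. If a Grid search starts there, its first search leads back to $x_k$. Its second search is then the same Continuous search that the outer iteration would perform.

In every case, $t_{k+1}$ is the outcome of a Continuous search on $\mu t^2$, and a failure multiplies the tentative step by $\theta$. By Lemma 13, $t_{k+1}\ge\theta t_k$. Also $k\in H$, so the hypothesis holds for all $k$.

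Infinitely many of these searches succeed, and each success multiplies $t_k$ by at most $1-\delta\lambda$. Hence $x_k\to(0,0)$. However, $f(1,0)=f(0,0)$ and $\partial_tf(1,0)=\xi_0\ne0$.

Point (ii). Take $\lambda'\le\min\{\delta,\frac12\}$ with $(1-\lambda')^4>\theta$, and let $\lambda=\lambda'/8$. The corresponding coefficients in Lemma 13 satisfy $\mu'\ge8\mu$. Let $x=(t,z,s)\in[-2,2]\times\{0,1\}\times[-2,2]$, $x_0=(1,0,0)$ and

$$f(t,z,s)=\big(\mu+(\mu'-\mu)z\big)t^2+\eta s .$$

We first analyze the case $\eta=0$, in which every search along $s$ fails.

From $(t_k,0,0)$, the outer search along $t$ reaches some $\bar t\ge(1-\lambda)t_k$. A Grid search, if started, first reaches some $t'\ge(1-\lambda')\bar t$ with $z=1$. The value there is $\mu't'^2\ge2\mu\bar t^2$, so the sweep cannot be interrupted while $z=1$. Thus all iterates have $z=0$ and all iterations belong to $H$. Moreover $t_{k+1}\ge(1-\lambda')^2t_k$, whence

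$$\xi_k/t_k^2\to0. \tag{12}$$

Let $\rho_k=\tilde\alpha^1_k/t_k$. If the outer search along $t$ fails, then $\rho_{k+1}\le\theta\rho_k/(1-\lambda')\le\sqrt\theta\,\rho_k$. If it succeeds, then $\tilde\alpha_{k+1}^1\le\lambda t_k$ and so $\rho_{k+1}\le4\lambda$.

It follows that this search succeeds infinitely often, that $t_k\to0$, and that $\rho_k\le4\lambda$ for large $k$. For such $k$, both the old and the updated tentative step are at most $4\lambda t_k\le\lambda'\bar t$. Consequently, there is $k_1$ such that every iteration $k\ge k_1$ proceeds as follows.

1. The Grid search starts, because $0<(\mu'-\mu)\bar t^2\le\nu$.
2. Its search along $t$ succeeds and gives $t'<(1-\delta\lambda')\bar t$, by Lemma 13.
3. Its Discrete search returns to $z=0$, because $(\mu'-\mu)t'^2\ge\xi_k$ by (12).
4. The sweep is interrupted, because $\mu(\bar t^2-t'^2)\ge\xi_k$ by (12).

So the coordinate $s$ is never searched from iteration $k_1$ on, and only finitely many steps are ever tried along it. Let $\alpha_*$ be the shortest of them, and now take $0<\eta<\gamma\alpha_*$. All those steps are still rejected, so the run is unchanged. It converges to the origin, where $\partial_sf=\eta\ne0$. □

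Thus [12, Proposition 16] fails for two separate reasons. Relations (40) and (44) of [12] presume that the Grid search keeps the integer part of its starting point, which is false in example (i). The appeal to the analysis of DFL presumes that an iteration in $H$ searches every coordinate, which is false in example (ii).

## 5 Conclusions

We have shown that the convergence theorem for DFL extends neither to the whole sequence nor to a polynomial complexity bound. With three continuous and three binary variables in alternating order, and a sufficiently large fixed $C^{1,1}$ bound, the worst case is $\exp(\Theta(\epsilon^{-2}))$ iterations.

The complexity can be repaired by changing one instruction. By Proposition 5, the schedule $\sigma_j=\xi_0/(j+1)$ gives $O(\epsilon^{-2})$ iterations on $\mathcal F_\Lambda$ for every box. By Theorem 11, no schedule has a better order in general.

We have also shown that the stronger guarantees stated for DFL$_{\rm ord}$ and SDFL do not hold for the published pseudocode. We make no claim about software implementations.

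The exact order with two continuous variables remains open. So does the complexity of the later methods in [9, 11, 13], which use similar thresholds but differ from DFL in other respects.
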